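# SPARSE RECOVERY BY THE LINEARIZED BREGMAN ITERATION WITH AN UNMATCHED ADJOINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman iteration seeks a sparse solution of $Au=f$ by accumulating the corrections $A^T(f-Au^k)$ and thresholding the sum. If $A^T$ is replaced by another matrix $B$, the variational structure behind its convergence theory is lost. We determine when it still recovers an $s$-sparse vector $x$ from $f=Ax$. Suppose that the $N\times N$ principal submatrices of $BA$ lie within $\theta<1$ of the identity and have numerical range in a sector of half-angle $\varphi$. For steps at most one and large thresholds, we prove that the iterates stay sparse and converge to $x$ once $N\ge C(\theta)\,s\Lambda^{2\varphi/\pi}(1+\log\Lambda)^4$. Here $\Lambda\le s$ is the effective number of dyadic scales among the entries of $x$. With early stopping, the recovery is stable under noise. The exponent $2\varphi/\pi$ cannot be lowered. Hence, given only $\theta\in(0,1)$, the order that guarantees recovery of all $s$-sparse vectors is $s^{1+(2/\pi)\arcsin\theta+o(1)}$. For nonlinear or time-varying corrections the corresponding order is $s\Lambda$. An explicit rule for raising the threshold reduces the order to $C(\theta)s$ in all these cases.

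## 1. Introduction

Let $A$ be a real $m\times n$ matrix, and let $f=Ax+e$ be measurements of a vector $x$ with $s\ge1$ nonzero entries. We study the iteration

$$
\begin{cases} v^{k+1}=v^k+B(f-Au^k),\\ u^{k+1}=\delta T_\mu(v^{k+1}),\end{cases}\qquad u^0=v^0=0. \tag{1.1}
$$

Here $B\in\mathbb R^{n\times m}$, and $T_\mu$ applies the soft threshold $t_\mu(\xi)=\operatorname{sgn}(\xi)\max\{|\xi|-\mu,0\}$ to each entry. For $B=A^T$, this is the linearized Bregman iteration of [19]. Cai, Osher and Shen [3] proved that, for surjective $A$ and small $\delta$, it converges to the solution of

$$
\min_u\Big\{\mu\|u\|_1+\frac1{2\delta}\|u\|^2:\ Au=f\Big\}. \tag{1.2}
$$

The introduction of [3] explains the success of the method without reference to (1.2). The first line adds a rough solution of the error equation $Ay=f-Au^k$, and the second keeps only the large entries, so that the iterates are sparse and resist noise. This explanation asks only that $B$ invert $A$ approximately. Such unmatched operators are common. In tomography the backprojector is often not the transpose of the projector [5, 6, 21], and the same situation arises when the transpose is quantized or imperfectly known. It is natural to ask whether the explanation is correct in this generality.

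The existing theory does not answer this question. For $B\ne A^T$ the residual need not decrease, there is in general no dual objective, and a limit need not solve (1.2). Moreover, $v^k$ retains every past correction. Small errors can build up on entries that are still below the threshold.

In this paper we determine how fast they build up. We assume that the $N\times N$ principal submatrices of $BA$ are within $\theta<1$ of the identity, that $0<\delta\le1$, and that $\mu\delta\ge\|x\|_\infty$. The order $N$ needed for recovery then depends on the asymmetry of $BA$, measured by an angle $\varphi$, and on the effective number $\Lambda$ of dyadic scales in $x$.

The order $s\Lambda^{2\varphi/\pi}$ suffices, up to a power of $1+\log\Lambda$ and a constant depending on $\theta$. No smaller exponent does. Thus, for signals with bounded $\Lambda$, the explanation in [3] is valid at an order proportional to $s$. Over all $s$-sparse signals, any fixed amount of mismatch can force a higher power of $s$. We also treat nonlinear and time-varying corrections, and we show that an explicit growing threshold removes the dependence on $\Lambda$ as well as the need to choose $\mu$.

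## 2. Backgrounds and Main Results

We first recall what is known for the matched iteration and for other unmatched methods, and then state our results.

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm. For an index set $I$, $y_I$ is the restriction of a vector and $M_I$ is the principal submatrix of a matrix. We write

$$
\|y\|_{(N)}=\max_{|I|\le N}\|y_I\|,\qquad \theta_N(M)=\max_{|I|\le N}\|M_I-\mathrm{Id}\|.
$$

### 2.1. The matched iteration

The number $\theta_N(A^TA)$ is the restricted isometry constant of $A$. For $B=A^T$, recovery follows by combining two results.

**Proposition 2.1** ([3]). *If $A$ is surjective, $B=A^T$ and $0<\delta<1/\|AA^T\|$, then (1.1) converges to the solution of (1.2).*

**Proposition 2.2** ([10]). *If $f=Ax$, $\theta_{2s}(A^TA)\le0.44$ and $\mu\delta\ge10\|x\|_\infty$, then the solution of (1.2) is $x$.*

The matched iteration is a gradient method for the dual of (1.2); see [3, 18]. The linear rate in [10] and the extensions in [13] rest on this variational structure. Osher, Ruan, Xiong, Yao and Yin [14] proved support recovery from noisy data under an irrepresentable condition, which keeps the iterates inside the support of $x$.

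Versions for nonlinear equations appear in [1, 8]. There the limit is identified as a minimizer of the penalty only under extra conditions, such as an inclusion between the null spaces of the derivatives.

### 2.2. Unmatched adjoints

Linear iterations with an unmatched adjoint are analyzed in [5, 6, 21], and proximal methods in [4, 12]. These works impose spectral or monotonicity conditions on the whole space, often enforced by a shift or by strong convexity.

The closest work to ours is that of Lee, Bresler and Junge [11]. They introduced $\theta_N(BA)$ as the *restricted biorthogonality constant*. They proved that unmatched versions of several greedy methods recover all $s$-sparse vectors when this constant is small at order $3s$ or $4s$. Those methods prune their state to $s$ entries at each step, so the accumulation studied here does not occur. We know of no published recovery theorem for (1.1) under such a condition.

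We need two further quantities. If $\theta_N(M)<1$, define

$$
\varphi_N(M)=\max\big\{|\arg(y^*My)|:\ 0\ne y\in\mathbb C^n,\ |\operatorname{supp}y|\le N\big\}.
$$

This angle vanishes when $M$ is symmetric. For unit vectors $y$ as above, $|y^*My-1|\le\theta_N(M)$. Hence

$$
\varphi_N(M)\le\arcsin\theta_N(M). \tag{2.1}
$$

Next, let $s_j$ be the number of indices with $2^j<|x(i)|\le2^{j+1}$, and put

$$
\Lambda=\Lambda(x)=\frac1s\Big(\sum_{j\in\mathbb Z}\sqrt{s_j}\Big)^2.
$$

By the Cauchy–Schwarz inequality, $\Lambda$ lies between $1$ and the number of nonzero $s_j$. In particular,

$$
\Lambda\le s,\qquad \Lambda\le 2+\log_2\frac{\|x\|_\infty}{\min_{x(i)\ne0}|x(i)|}.
$$

It also stays bounded as $s$ grows if the sorted nonzero magnitudes follow a fixed power law.

### 2.3. Convergence of the unmatched iteration

Fix $0<\theta<1$. The constant $C_0$ below depends only on $\theta$.

**Theorem 2.3** (Main Theorem). *Let $0<\delta\le1$ and $\mu\delta\ge\|x\|_\infty$. Assume that $\theta_N(BA)\le\theta$ and $\varphi_N(BA)\le\varphi$, where*

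$$
N\ge C_0\,s\,\Lambda^{2\varphi/\pi}(1+\log\Lambda)^4. \tag{2.2}
$$

*Then the iterates of (1.1) have the following properties, with $\nu=\|Be\|_{(N)}$.*

*(a) If $\nu=0$, then $x$ and all the $u^k$ are supported in one set of fewer than $N$ indices, and $u^k\to x$. For all large $k$,*
$$\|u^{k+1}-x\|^2\le\big(1-\delta(1-\theta^2)\big)\|u^k-x\|^2.$$

*(b) Let $\varepsilon>0$ satisfy $\varepsilon\ge2\nu/(1-\theta)$. Then there is a first index $K$ with $\|u^K-x\|\le\varepsilon$, and $K\le C_0\mu\sqrt s/\varepsilon$. The vectors $x,u^0,\dots,u^K$ are supported in one set of fewer than $N$ indices.*

The theorem does not require $B$ to be close to $A^T$, nor the linear iteration to be stable. For example, if $BA=\mathrm{Id}-\frac2n\mathbf 1\mathbf 1^T$, then $\theta_N(BA)\le2N/n$. Yet without thresholding, (1.1) diverges on $f=Ax$ whenever $\mathbf 1^Tx\ne0$.

Part (b) justifies the stopping rule suggested in [3], with a safety factor.

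**Corollary 2.4.** *In the setting of Theorem 2.3, let $\|e\|\le\sigma$ with $\sigma>0$. Suppose that $\|Ay\|\le L\|y\|$ and $\|B^Ty\|\le L\|y\|$ for all $N$-sparse $y$, and put $\tau=1+2L^2/(1-\theta)$. Then there is a first $k$ with $\|Au^k-f\|\le\tau\sigma$, and it satisfies*
$$\|u^k-x\|\le \frac{L(\tau+1)}{1-\theta}\,\sigma .$$

The exponent in (2.2) is best possible.

**Theorem 2.5.** *Let $0<\beta<\frac2\pi\arcsin\theta$. There is $c_0=c_0(\theta,\beta)>0$ with the following property. For every sufficiently large integer $\Lambda_0$, every $s\ge\Lambda_0$ and every $0<\delta\le1$, there are matrices $A,B$ and a vector $x$ such that*

*(i) $x$ has at most $s$ nonzero entries, $\Lambda(x)\le\Lambda_0$ and $\|x\|_\infty\le\delta$;*

*(ii) $AA^T=\mathrm{Id}$, $\|B-A^T\|\le\theta$, and $\theta_N(BA)\le\theta$ for all $N\le c_0s\Lambda_0^\beta$;*

*(iii) for $f=Ax$ and every $\mu\ge1$, iteration (1.1) converges to a solution $u^\infty$ of $Au=f$ with $\|u^\infty-x\|\ge\mu\delta$, whereas the matched iteration converges to $x$.*

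Take $\Lambda_0=s$, and use (2.1) in Theorem 2.3. It follows that the least $N$ for which $\theta_N(BA)\le\theta$ guarantees recovery of every $s$-sparse vector, for all parameters allowed in Theorem 2.3, is

$$
N=s^{\,1+\frac2\pi\arcsin\theta+o(1)}\qquad(s\to\infty).
$$

We do not know whether a logarithmic factor is needed in (2.2).

### 2.4. General corrections and a growing threshold

Now replace the first line of (1.1) by

$$
v^{k+1}=v^k+G_k(u^k), \tag{2.3}
$$

with arbitrary maps $G_k:\mathbb R^n\to\mathbb R^n$. We say that they are *accurate at order $N$*, with noise level $\nu$, if

$$
\|G_k(u)_I-(x-u)_I\|\le\theta\|x-u\|+\nu \tag{2.4}
$$

for all $k$, all $I\supset\operatorname{supp}x$ with $|I|\le N$, and all $u$ supported in $I$.

This covers $G_k(u)=B_k(f-Au)$ when $\theta_N(B_kA)\le\theta$ and $\|B_ke\|_{(N)}\le\nu$. It also covers exact nonlinear data $f=\Phi(x)$ with $G_k(u)=\Phi'(u)^T(f-\Phi(u))$, provided that $\Phi$ is $C^1$ and $\theta_N(\Phi'(u)^T\Phi'(u'))\le\theta$ for all $N$-sparse $u,u'$. To see this, integrate $\Phi'$ from $u$ to $x$.

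**Theorem 2.6.** *Let $0<\delta\le1$ and $\mu\delta\ge\|x\|_\infty$. If the $G_k$ are accurate at order $N\ge C_0s\Lambda$, then conclusions (a) and (b) of Theorem 2.3 hold for (2.3).*

*Conversely, for every $x$, all such $\delta,\mu$, and every positive integer $N\le\theta^3s\Lambda/1024$, the following holds after zeros are appended to $x$. There are matrices $A$ and $B_k$ with $\theta_N(B_kA)\le\theta$ such that (2.3), with $G_k(u)=B_kA(x-u)$, does not converge to $x$.*

The dependence on $\Lambda$ disappears if the threshold keeps pace with the accumulated corrections. Starting from $u^0=v^0=0$ and $\mu_0=0$, let

$$
\begin{cases} v^{k+1}=v^k+G_k(u^k),\\ \mu_{k+1}=\mu_k+N^{-1/2}\|G_k(u^k)\|_{(N)},\\ u^{k+1}=\delta T_{\mu_{k+1}}(v^{k+1}).\end{cases} \tag{2.5}
$$

Thresholds that grow on a prescribed schedule are familiar from regularized dual averaging [17]. In (2.5) the growth is set by the corrections themselves.

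**Theorem 2.7.** *Let $0<\delta\le1$ and $N\ge C_0s$, and let the $G_k$ be accurate at order $3N$. Then every iterate of (2.5) has fewer than $N$ nonzero entries. If $\nu=0$, then $u^k\to x$, eventually at a linear rate depending only on $\theta$ and $\delta$. If $\varepsilon>0$ and $\varepsilon\ge2\nu/(1-\theta)$, then $\|u^K-x\|\le\varepsilon$ for some $K\le C_0\|x\|^2/(\delta\varepsilon^2)$.*

For random matrices, these orders translate into numbers of measurements.

**Corollary 2.8.** *Let $(a_j,b_j)$, $1\le j\le m$, be independent copies of a pair of random vectors in $\mathbb R^n$ with $\mathbb E\,ba^T=\mathrm{Id}$ and subgaussian norms at most $\kappa$. Let $A$ have rows $a_j^T/\sqrt m$, and let $B$ have columns $b_j/\sqrt m$. There are $C',c'>0$, depending only on $\kappa$, such that the following hold with $\theta=1/2$.*

*(a) Let $\Lambda_0\ge1$ and $m\ge C's(1+\log\Lambda_0)^6\log(2n/s)$. With probability at least $1-2\exp(-c'm/(1+\log\Lambda_0)^2)$, the matrix $BA$ satisfies the assumptions of Theorem 2.3 for all $s$-sparse $x\neq0$ with $\Lambda(x)\le\Lambda_0$.*

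*(b) Let $m\ge C's\log(2n/s)$. With probability at least $1-2\exp(-c'm)$, Theorem 2.7 applies to $G_k(u)=B(f-Au)$ for all $s$-sparse $x\ne0$, with $N=\lceil C_0s\rceil$ and $\nu=\|Be\|_{(3N)}$.*

For instance, if $a$ is standard Gaussian, one may take $b=\sqrt{\pi/2}\,\operatorname{sgn}(a)$. The adjoint is then stored with one bit per entry.

Our proofs use several known ideas. As in [3], we work with the primal iterates and the bounded remainder $v-T_\mu(v)$. Bounding a Bregman distance by a function of the error is an idea from [14]. Testing a monotone nonlinearity against the difference between a signal and an average of its past is the multiplier method of Zames and Falb [20]; see [16] for discrete time. We apply it with a fractional difference, on a time grid adapted to the scales of $x$.

The counterexample is an obliquely reflected path in the sense of [7]. It is built from a classical Toeplitz matrix with a jump symbol [2] and from the logarithmic growth of triangular truncations of the Hilbert matrix [9].

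## 3. Proof of the Convergence

The plan is as follows. We first work on a fixed index set on which every correction is close to the error. There we bound the length of the path, scale by scale. When the correction is linear, a fractional summation improves this to a bound on the number of entries that ever reach the threshold. Finally, we apply these bounds to the first $N$ indices used by the iteration and obtain a contradiction.

In this section $0<\delta\le1$, $S=\operatorname{supp}x$, and

$$
\vartheta=\frac{1+\theta}2,\qquad c=\frac{1-\vartheta^2}2 .
$$

The letter $C$ denotes constants depending only on $\theta$. Vectors are indexed by a fixed finite set containing $S$.

Given $v$, put $u=\delta T_\mu(v)$, $z=x-u$ and $q=v-T_\mu(v)$. Thus $q$ is $v$ clipped to $[-\mu,\mu]$, and $q(i)=\mu\operatorname{sgn}u(i)$ whenever $u(i)\neq0$. The Bregman distance between $x$ and $u$ for the objective in (1.2) is

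$$
\begin{aligned}
D_\mu(v)&=\mu\|x\|_1+\frac{\|x\|^2}{2\delta}+\frac\delta2\|T_\mu(v)\|^2-\langle v,x\rangle\\
&=\frac{\|z\|^2}{2\delta}+\sum_{i\in S}\big(\mu|x(i)|-q(i)x(i)\big).
\end{aligned}\tag{3.1}
$$

The $i$th term of the last sum lies in $[0,2\mu|x(i)|]$, and it vanishes if $u(i)x(i)>0$.

**Lemma 3.1.** *For every $g$, $\ D_\mu(v+g)\le D_\mu(v)-\frac12\|z\|^2+\frac12\|g-z\|^2$.*

*Proof.* By the first line of (3.1), $\nabla D_\mu(v)=-z$. This gradient is Lipschitz with constant $\delta\le1$. Hence $D_\mu(v+g)\le D_\mu(v)-\langle z,g\rangle+\frac12\|g\|^2$. ∎

In Lemmas 3.2 and 3.4 we assume $\mu\delta\ge\|x\|_\infty$. We call a sequence $v^{k+1}=v^k+g^k$ with $v^0=0$ *admissible* if $\|g^k-z^k\|\le\vartheta\|z^k\|$ for all $k$. In that case, with $D_k=D_\mu(v^k)$,

$$
\|g^k\|\le2\|z^k\|,\qquad D_{k+1}\le D_k-c\|z^k\|^2. \tag{3.2}
$$

Put $k_1=\lceil10/(c\delta)\rceil$, so that $\delta k_1\le C$. For $j\ge0$ define

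$$
k_j=(2^j-1)k_1,\qquad S_j=\{i:\ 2^{-j-1}\mu\delta<|x(i)|\le2^{-j}\mu\delta\},\qquad \bar s_j=\sum_{l\ge0}2^{-|j-l|}|S_l|.
$$

The sets $S_j$ partition $S$. Each dyadic class in the definition of $\Lambda$ meets at most two of them, so $\sum_l\sqrt{|S_l|}\le\sqrt{2s\Lambda}$. Therefore

$$
\bar s_j\le s,\qquad\sum_j\bar s_j\le3s,\qquad\sum_j\sqrt{\bar s_j}\le9\sqrt{s\Lambda}. \tag{3.3}
$$

**Lemma 3.2.** *For an admissible sequence, let $\lambda_j=\sum_{k_j\le k<k_{j+1}}\|z^k\|$. Then*

$$
2^jD_{k_j}\le14\mu^2\delta\,\bar s_j,\qquad\lambda_j^2\le C\mu^2\bar s_j. \tag{3.4}
$$

*Consequently,*

$$
\sum_k(k+1)\|z^k\|^2\le C\mu^2s,\qquad\sum_k\|z^k\|\le C\mu\sqrt{s\Lambda}, \tag{3.5}
$$

*and*

$$
\sum_i\sup_kq^k(i)^2\le C\mu^2s\Lambda. \tag{3.6}
$$

*Proof.* If the $i$th term of the sum in (3.1) is nonzero, then $|z(i)|\ge|x(i)|$. If in addition $|x(i)|>2^{-j}\mu\delta$, that term is at most $2^{j+1}z(i)^2/\delta$. Hence, for all $k$ and $j$,

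$$
D_k\le\frac52\cdot\frac{2^j}\delta\|z^k\|^2+R_j,\qquad R_j=2\mu^2\delta\sum_{l\ge j}2^{-l}|S_l|.
$$

Average this over the $2^jk_1$ indices in $[k_j,k_{j+1})$. By (3.2), $D_k$ is nonincreasing, and the sum of $\|z^k\|^2$ over these indices is at most $D_{k_j}/c$. The choice of $k_1$ gives

$$
D_{k_{j+1}}\le\tfrac14D_{k_j}+R_j.
$$

Also $D_0\le\frac32\mu\|x\|_1\le R_0$. Thus $D_{k_j}\le5\sum_{p=0}^j4^{p-j}R_p$, and

$$
2^jD_{k_j}\le10\mu^2\delta\sum_l2^{-l-j}|S_l|\sum_{p=0}^{\min(j,l)}4^p\le14\mu^2\delta\,\bar s_j.
$$

The Cauchy–Schwarz inequality gives $\lambda_j^2\le2^jk_1D_{k_j}/c$, which completes (3.4).

The first sum in (3.5) is at most $\sum_jk_{j+1}D_{k_j}/c$, and the second equals $\sum_j\lambda_j$. Both bounds follow from (3.3) and (3.4). Finally, $|q^k(i)|\le\sum_l|g^l(i)|$. By Minkowski's inequality, the left side of (3.6) is at most $(\sum_l\|g^l\|)^2\le C\mu^2s\Lambda$. ∎

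To improve (3.6) we use fractional sums. Fix $0<\beta<1$ and write

$$
(1-\zeta)^{\beta-1}=\sum_{r\ge0}\kappa_r\zeta^r,\qquad \kappa_r=\prod_{l=1}^r\Big(1-\frac\beta l\Big)\le(r+1)^{-\beta}.
$$

The numbers $\alpha_r=\kappa_{r-1}-\kappa_r=\beta\kappa_{r-1}/r$, $r\ge1$, are positive and decreasing, and $\alpha_r\le\beta r^{-1-\beta}$. We have

$$
\sum_{r\ge1}\alpha_r=1,\qquad\sum_{r\ge1}\alpha_rr^{\beta/2}\le3. \tag{3.7}
$$

For finitely supported sequences $d=(d_a)$ and $d'=(d'_a)$ of real vectors, put $\zeta=\exp(\mathrm i\omega)$, $\widehat d=\sum_ad_a\zeta^a$, and

$$
\mathcal B(d,d')=\sum_{l\le a}\kappa_{a-l}\langle d_a,d'_l\rangle,\qquad
\|d\|_\beta^2=\frac1{2\pi}\int_{-\pi}^\pi|1-\zeta|^{\beta-1}\|\widehat d\|^2\,d\omega.
$$

Note that $\|d\|_\beta^2=\sum_i\|d(i)\|_\beta^2$, where $d(i)$ is the scalar sequence of $i$th entries.

**Lemma 3.3.** *(a) We have $|\mathcal B(d,d')|\le\|d\|_\beta\|d'\|_\beta$ and $\|d\|_\beta\le\beta^{-1/2}\sum_a\|d_a\|$.*

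*(b) A sum of $r$ consecutive terms of a scalar sequence $y$ has absolute value at most $(7r^\beta/\beta)^{1/2}\|y\|_\beta$.*

*(c) Suppose that $\|M-\mathrm{Id}\|\le\theta$ and that $|\arg(y^*My)|\le\varphi$ for all complex $y\neq0$. If $\beta>2\varphi/\pi$, then*
$$\mathcal B(d,Md)\ge(1-\theta)\Big(\beta-\frac{2\varphi}\pi\Big)\|d\|_\beta^2.$$

*Proof.* The function $(1-\zeta)^{\beta-1}$ belongs to the Hardy space $H^1$. Hence

$$
\mathcal B(d,d')=\frac1{2\pi}\int_{-\pi}^\pi(1-\zeta)^{\beta-1}\,\widehat d^{\,*}\widehat{d'}\,d\omega. \tag{3.8}
$$

This gives the first inequality in (a). Since $|1-\zeta|\ge2|\omega|/\pi$, the mean of $|1-\zeta|^{\beta-1}$ is at most $1/\beta$. This gives the second.

For (b), the transform of the indicator of $r$ consecutive integers is bounded by $\min(r,\pi/|\omega|)$. By Parseval's identity and the Cauchy–Schwarz inequality, the square of the sum is at most $\|y\|_\beta^2$ times

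$$
\frac1\pi\int_0^\pi\omega^{1-\beta}\min(r,\pi/\omega)^2\,d\omega\le\pi^{1-\beta}r^\beta\Big(\frac1{2-\beta}+\frac1\beta\Big)\le\frac{7r^\beta}\beta.
$$

For (c), take $d'=Md$ in (3.8). The integrand has modulus at least $(1-\theta)|1-\zeta|^{\beta-1}\|\widehat d\|^2$. Its argument is at most $(1-\beta)\pi/2+\varphi<\pi/2$ in absolute value. The cosine of this angle is $\sin(\pi\beta/2-\varphi)\ge\beta-2\varphi/\pi$. Taking real parts proves the claim. ∎

The next lemma is the main estimate.

**Lemma 3.4.** *Suppose that $\|M-\mathrm{Id}\|\le\theta$ and that $|\arg(y^*My)|\le\varphi$ for all complex $y\ne0$. Let $K\ge1$. Let $g^k=Mz^k+b$ for $k<K$ and $g^k=Mz^k$ for $k\ge K$, where $2\|b\|\le(1-\theta)\|z^k\|$ for all $k<K$. Then the sequence is admissible, and*

$$
\sum_i\max_{k\le K}q^k(i)^2\le C\mu^2s\,\Lambda^{2\varphi/\pi}(1+\log\Lambda)^4.
$$

*Proof.* Admissibility is immediate, and the first bound in (3.5) gives

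$$
K\|b\|\le C\mu\sqrt s. \tag{3.9}
$$

Put $\chi=1/(1+\log\Lambda)$ and $\beta=2\varphi/\pi+\chi$. Then $\Lambda^\beta\le3\Lambda^{2\varphi/\pi}$. If $\beta\ge1$, the claim follows from (3.6). So assume $\beta<1$.

*Step 1: a coarse time grid.* Let $\tau_0=0$. Given $\tau_{a-1}<K$, let $\tau_a$ be the first $k_j>\tau_{a-1}$ such that

$$
k_j\ge K\qquad\text{or}\qquad\sum_{\tau_{a-1}\le k<k_j}\|z^k\|\ge\mu\sqrt{s/\Lambda}.
$$

Stop when $\tau_J\ge K$. Call $[\tau_{a-1},\tau_a)$ the $a$th block. Let $d_a$ and $\ell_a$ be the sums of $z^k$ and of $\|z^k\|$ over this block, and put $d_a=0$ outside $1\le a\le J$.

By (3.5), $J\le C\Lambda$. If $\tau_a=k_j$, then $\ell_a\le\mu\sqrt{s/\Lambda}+\lambda_{j-1}$. So (3.3) and (3.4) give

$$
\sum_a\|d_a\|^2\le\sum_a\ell_a^2\le C\mu^2s. \tag{3.10}
$$

Put $Q_a=q^{\tau_a}$ for $0\le a\le J$, and $Q_a=0$ for $a<0$. Since $q=v-u/\delta$,

$$
Q_a-Q_{a-1}=Md_a+\rho_a\qquad(1\le a\le J).
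$$

Here $\rho_a$ is $(z^{\tau_a}-z^{\tau_{a-1}})/\delta$ plus one copy of $b$ for each $k<K$ in the block. By (3.1) and (3.4), $\|z^{k_j}\|^2\le28\mu^2\delta^22^{-j}s$. With (3.9), this yields $\sum_a\|\rho_a\|\le C\mu\sqrt s$. Hence, by Lemma 3.3(a),

$$
\|\rho\|_\beta\le C\mu\sqrt{s/\beta}. \tag{3.11}
$$

*Step 2: summation by parts.* Let $\bar Q_a=\sum_{r\ge1}\alpha_rQ_{a-r}$. By (3.7), its entries lie in $[-\mu,\mu]$. Since $\sum_{l=1}^a\kappa_{a-l}(Q_l-Q_{l-1})=Q_a-\bar Q_a$, we have

$$
\mathcal B(d,Md+\rho)=\sum_{a=1}^J\ \sum_{k\text{ in block }a}\Big(\langle z^k,Q_a-q^k\rangle+\langle z^k,q^k-\bar Q_a\rangle\Big). \tag{3.12}
$$

Clipping is nonexpansive, so $\|Q_a-q^k\|\le2\ell_a$ within block $a$. By (3.10), the first terms in (3.12) sum to at most $C\mu^2s$.

We estimate the second terms entry by entry. Always $u^k(i)\big(q^k(i)-\bar Q_a(i)\big)\ge0$, and so

$$
z^k(i)\big(q^k(i)-\bar Q_a(i)\big)\le2\mu|x(i)|. \tag{3.13}
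$$

In particular, the entries outside $S$ contribute at most zero. For $i\in S_j$, the times $k<k_j$ contribute at most $2\mu|x(i)|k_j\le C\mu^2$. Summed over $i$, this is at most $C\mu^2s$.

*Step 3: the remaining times.* Let $i\in S_j$ with $k_j<\tau_J$, and let $a(i)$ be the block containing $k_j$. Only such indices $i$ remain.

The times $k\ge k_j$ in block $a(i)$ contribute at most $2\mu$ times the sum of $|z^k(i)|$ over that block. Summed over $i$, this is at most

$$
2\mu\sum_a|\{i:a(i)=a\}|^{1/2}\,\ell_a\le C\mu^2s.
$$

For the later blocks, put $y_l(i)=\mu\operatorname{sgn}x(i)-Q_l(i)$ for $l\le J$, so that $|y_l(i)|\le2\mu$. Monotonicity of the subdifferential of $|\cdot|$ gives $z^k(i)\big(q^k(i)-\mu\operatorname{sgn}x(i)\big)\le0$. A block $a>a(i)$ therefore contributes at most

$$
d_a(i)\sum_{a(i)\le l<a}\alpha_{a-l}\,y_l(i)+d_a(i)Y_a(i),\qquad Y_a(i)=\sum_{l<a(i)}\alpha_{a-l}\,y_l(i). \tag{3.14}
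$$

Consider the first part of (3.14). If $l\ge a(i)$ and $\tau_l=k_{j'}$, then $j'>j$, so $|x(i)|>2^{-j'}\mu\delta$. Moreover, $|x(i)|\,|y_l(i)|$ is the $i$th term of the sum in (3.1) at time $k_{j'}$. Thus

$$
\sum_{i:\,a(i)\le l}y_l(i)^2\le2\mu\cdot\frac{2^{j'}D_{k_{j'}}}{\mu\delta}\le28\mu^2\bar s_{j'}.
$$

Different $l$ give different $j'$, so the sum of these quantities over $l$ is at most $84\mu^2s$. Apply the Cauchy–Schwarz inequality for each fixed value of $a-l$, and use (3.7) and (3.10). The first parts in (3.14) then sum to at most $C\mu^2s$.

For the second part, $Y_a(i)\to0$ as $a\to\infty$. Since $\alpha_r$ decreases, a telescoping sum gives $|Y_a(i)-Y_{a+1}(i)|\le2\mu\alpha_{a-a(i)}$. Abel summation, Lemma 3.3(b) and (3.7) yield

$$
\Big|\sum_{a>a(i)}d_a(i)Y_a(i)\Big|\le2\mu\sum_{r\ge1}\alpha_r\Big|\sum_{a=a(i)+1}^{a(i)+r}d_a(i)\Big|\le C\mu\beta^{-1/2}\|d(i)\|_\beta.
$$

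The sum over $i$ is at most $C\mu\sqrt{s/\beta}\,\|d\|_\beta$.

*Step 4: conclusion.* Insert these bounds into (3.12), and use (3.11) and Lemma 3.3(a),(c). We obtain

$$
(1-\theta)\chi\|d\|_\beta^2\le C\mu^2s+C\mu\sqrt{s/\beta}\,\|d\|_\beta.
$$

Hence $\|d\|_\beta$, and therefore $\|Md+\rho\|_\beta$, is at most $C\mu\chi^{-1}\sqrt{s/\beta}$. The $Q_a$ are the partial sums of $Md+\rho$. Lemma 3.3(b), applied to each entry, gives

$$
\sum_i\max_{a\le J}Q_a(i)^2\le\frac{7J^\beta}\beta\|Md+\rho\|_\beta^2\le C\mu^2s\Lambda^\beta\chi^{-4},
$$

where we used $\beta\ge\chi$. Finally, Minkowski's inequality gives

$$
\sum_i\max_a\max_{\tau_{a-1}\le k\le\tau_a}|q^k(i)-Q_a(i)|^2\le\sum_a(2\ell_a)^2\le C\mu^2s.
$$

The last two estimates prove the lemma. ∎

*Proof of Theorem 2.3.* In case (a), put $K^*=\infty$. In case (b), let $K^*$ be the first index with $\|z^k\|\le\varepsilon$, or $\infty$ if there is none. In both cases $2\nu\le(1-\theta)\|z^k\|$ for $k<K^*$. Let $I_k$ be the union of the supports of $x,u^0,\dots,u^k$. Then $|I_0|=s<N$ if $C_0>1$.

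Suppose that $|I_K|\ge N$ for some finite $K\le K^*$, and take the first such $K$. Choose $I$ with $I_{K-1}\subset I\subset I_K$ and $|I|=N$. For $k<K$, the error $z^k$ is supported in $I$, and therefore

$$
v_I^{k+1}=v_I^k+(BA)_Iz_I^k+(Be)_I.
$$

Continue this sequence in $\mathbb R^I$ from time $K$ on, omitting the last term. It satisfies the assumptions of Lemma 3.4. Every $i\in I\setminus S$ has $|q^k(i)|=\mu$ for some $k\le K$. Hence

$$
N-s\le Cs\Lambda^{2\varphi/\pi}(1+\log\Lambda)^4.
$$

For large $C_0$ this contradicts (2.2), which proves the statements about supports.

Now let $I$ be the union of the $I_k$ over finite $k\le K^*$, and restrict the iteration to $I$ in the same way. By (3.5), $\sum_{k<K}(k+1)\|z^k\|^2\le C\mu^2s$ for every finite $K\le K^*$. This gives $z^k\to0$ in (a), and $K^*\le C\mu\sqrt s/\varepsilon$ in (b).

In (a), we eventually have $\|z^k\|<\min_{i\in S}|x(i)|$, and then $D_k=\|z^k\|^2/(2\delta)$. Lemma 3.1, with $\|g^k-z^k\|\le\theta\|z^k\|$ on $I$, gives the stated rate. ∎

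*Proof of the first part of Theorem 2.6.* Repeat the preceding proof, continuing the restricted sequence by $g^k=z^k$ from time $K$ on. It is admissible by (2.4). Use (3.6) in place of Lemma 3.4. ∎

*Proof of Corollary 2.4.* We have $\nu\le L\sigma$, so Theorem 2.3(b) applies with $\varepsilon=2L\sigma/(1-\theta)$. At time $K$ the residual is at most $L\varepsilon+\sigma=\tau\sigma$. Hence the rule stops at some $k\le K$, and $z^k$ is $N$-sparse. Then

$$
(1-\theta)\|z^k\|^2\le\langle B^Tz^k,Az^k\rangle\le L\|z^k\|(\tau+1)\sigma. \qquad∎
$$

*Proof of Theorem 2.7.* The triangle inequality gives $\|v^k\|_{(N)}\le\sqrt N\mu_k$. So fewer than $N$ entries of $v^k$ exceed $\mu_k$ in absolute value.

Consider a step with $2\nu\le(1-\theta)\|z^k\|$. Put $g=G_k(u^k)$, $\Delta=\mu_{k+1}-\mu_k$ and $D_k=D_{\mu_k}(v^k)$. By (2.4) at order $3N$, $\|g\|_{(N)}\le2\|z^k\|$, so $\Delta\le2\|z^k\|/\sqrt N$.

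Let $I$ be the union of the supports of $x$, $u^k$ and $u^{k+1}$. Then $|I|\le3N$, and the other entries contribute to neither $D_k$ nor $D_{k+1}$. Lemma 3.1 gives

$$
D_{\mu_k}(v_I^{k+1})\le D_k-c\|z^k\|^2.
$$

The function $\mu\mapsto D_\mu(v)$ is convex, with derivative $\|x\|_1-\|\delta T_\mu(v)\|_1$. Hence

$$
D_{k+1}-D_{\mu_k}(v_I^{k+1})\le\Delta\big(\|x\|_1-\|u^{k+1}\|_1\big)\le\Delta\sqrt s\,\|z_S^{k+1}\|.
$$

Moreover, $\|z_S^{k+1}\|\le\|z^k\|+\|g_S\|+\sqrt s\,\Delta\le5\|z^k\|$. For $N\ge400s/c^2$ we conclude that

$$
D_{k+1}\le D_k-\tfrac c2\|z^k\|^2.
$$

Since $D_0=\|x\|^2/(2\delta)$, the sum of $\|z^k\|^2$ over any initial run of such steps is at most $\|x\|^2/(c\delta)$. This proves the bound on $K$, and convergence when $\nu=0$. In the latter case, eventually $D_k=\|z^k\|^2/(2\delta)$, and so $\|z^{k+1}\|^2\le(1-c\delta)\|z^k\|^2$. ∎

*Proof of Corollary 2.8.* For fixed unit vectors $y,y'$, the number $\langle y,(BA-\mathrm{Id})y'\rangle$ is an average of $m$ independent centered subexponential variables. By Bernstein's inequality [15], for $0<t\le1$ its absolute value exceeds $t/2$ with probability at most $2\exp(-c''mt^2)$, where $c''=c''(\kappa)$.

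Let $N\le n$; an order above $n$ is the same as order $n$. Take a union bound over the $\binom nN$ supports and over pairs of points in $1/4$-nets of size at most $9^N$. This gives $\theta_N(BA)\le t$ with probability at least $1-2\exp(-c''mt^2/2)$, provided that $m\ge C''(\kappa)t^{-2}N\log(2n/N)$.

For (b), use $t=1/2$ at order $3\lceil C_0s\rceil$. For (a), use $t=1/(2+2\log\Lambda_0)$ at order $\lceil2C_0s(1+\log\Lambda_0)^4\rceil$. By (2.1) we may take $\varphi=\pi t/2$, and then $\Lambda^{2\varphi/\pi}\le\Lambda_0^t\le2$. ∎

## 4. Proof of the Sharpness

In both counterexamples, $A$ annihilates the normalized indicator vector of a large group of entries outside $S$. Accumulated errors push this group over the threshold, and the residual cannot detect it. We begin with the simpler, time-varying case.

*Proof of the second part of Theorem 2.6.* Append $n_1=\lfloor\theta^2s\Lambda/256\rfloor$ zeros to $x$. The assumption on $N$ gives $N/n_1\le\theta/2$. Let $\psi$ be the normalized indicator of the new entries, and let the rows of $A$ be an orthonormal basis of $\psi^\perp$. With $r^k=A(x-u^k)$, put

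$$
B_k=A^T+\frac\theta2\,\frac{\psi\,(r^k)^T}{\|r^k\|},
$$

omitting the last term if $r^k=0$. Then $\theta_N(B_kA)\le\theta/2+N/n_1\le\theta$.

Let $z^k$ be the error on the original entries. These entries evolve independently, and $z^k(i)=x(i)$ as long as $k|x(i)|\le\mu$. Hence

$$
\sum_k\|z^k\|\ge\int_0^\infty\Big(\sum_{i:\ t|x(i)|\le\mu}x(i)^2\Big)^{1/2}dt\ge\frac\mu4\sum_j\sqrt{s_j}.
$$

The last step holds because the integrand is at least $2^j\sqrt{s_j}$ on $(\mu2^{-j-2},\mu2^{-j-1}]$. Thus $\langle\psi,v^k\rangle$ increases to $\frac\theta2\sum_k\|z^k\|\ge2\mu\sqrt{n_1}$. The new entries of $u^k$ therefore do not tend to zero. ∎

A fixed matrix $B$ cannot follow the residual in this way. For Theorem 2.5 we construct a piecewise linear path along which the errors amplify themselves, and then show that the iteration follows it.

A *reduced system* has *signal* coordinates $0,1,\dots,P$ and finitely many *idle* coordinates. It assigns a positive integer threshold $b(i)$ to each coordinate, and it has a matrix

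$$
M_0=\begin{pmatrix}\mathrm{Id}&0\\ F&W\end{pmatrix},\qquad\|M_0-\mathrm{Id}\|\le\theta,
$$

written in signal and idle blocks. Let $\mathcal K$ be the product of the intervals $[-b(i),b(i)]$ over the idle coordinates, and let $\mathcal N(y)$ be its outer normal cone at $y$.

The *staircase* $h^*(\sigma)$, $0\le\sigma\le\bar\sigma$, raises the signal coordinates from $0$ to $b(j)$, one after another and at unit speed. A *reflected path* is a continuous piecewise linear map $w^*$ with $w^*(0)=0$ such that

$$
y^*:=Fh^*-Ww^*\in\mathcal K,\qquad (w^*)'\in\mathcal N(y^*)\ \text{ on each linear piece}.
$$

Fix $\beta$ as in Theorem 2.5, and put

$$
\gamma=\beta/2\in(0,\tfrac12),\qquad\eta=(\theta-\sin\pi\gamma)/5>0.
$$

**Lemma 4.1.** *There is $c_1=c_1(\theta,\beta)>0$ such that, for every large $\Lambda_0$, some reduced system has a reflected path with*

$$
\|M_0-\mathrm{Id}\|\le\theta-2\eta,\qquad s_0:=\sum_{j=0}^Pb(j)^2\le\Lambda_0,\qquad\|w^*(\bar\sigma)\|^2\ge c_1\Lambda_0^{1+\beta}.
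$$

*Proof. Step 1: an amplifier.* Let $W_p$ be the $p\times p$ matrix with entries

$$
W_p(i,l)=\frac{\kappa}{\gamma+l-i},\qquad\kappa=\frac{\cos(\pi\gamma)\sin(\pi\gamma)}\pi\le\gamma.
$$

It is a Toeplitz matrix with symbol $\cos(\pi\gamma)\exp(\mathrm i\gamma(\omega-\pi))$, $0<\omega<2\pi$. This symbol stays within $\sin\pi\gamma$ of $1$. Hence $\|W_p-\mathrm{Id}\|\le\sin\pi\gamma$.

For $r\ge0$, consider the partial fraction expansion

$$
\Gamma_r(t)=\frac{\prod_{i=1}^r(i-t)}{\prod_{l=0}^r(\gamma+l-t)}=\sum_{l=0}^r\frac{c_{r,l}}{\gamma+l-t}.
$$

The zeros and poles interlace, so all $c_{r,l}$ have the same sign. Letting $t\to\infty$ gives $\sum_lc_{r,l}=1$, so they are positive. Put $\Pi_r=\prod_{l=1}^r(1+\gamma/l)$. Then

$$
(r+1)^\gamma\le\Pi_r\le2(r+1)^\gamma,\qquad\gamma\Pi_r\Gamma_r(0)=1.
$$

For $1\le j\le p$ and $r=p-j$, define $d_j\in\mathbb R^p$ by $d_j(j+l)=\gamma\Pi_rc_{r,l}/\kappa$ for $0\le l\le r$, and $d_j(i)=0$ for $i<j$. Then $d_j\ge0$ and $(W_pd_j)(i)=\gamma\Pi_r\Gamma_r(i-j)$. Therefore

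$$
(W_pd_j)(j)=1,\qquad(W_pd_j)(i)=0\quad(i>j). \tag{4.1}
$$

For $i=j-t$ with $t\ge1$,

$$
0<(W_pd_j)(i)=\frac{\gamma\Pi_t}{\gamma+t}\cdot\frac{\Pi_r}{\Pi_{r+t}}\le\Pi_t-\Pi_{t-1}. \tag{4.2}
$$

Summing over $j$, we obtain

$$
\sum_{j>i}(W_pd_j)(i)\le2p^\gamma,\qquad Z_p:=\frac1{\sqrt p}\sum_{j,i}d_j(i)\ge\frac1{\sqrt p}\sum_{r<p}\Pi_r\ge\frac12p^{1/2+\gamma}. \tag{4.3}
$$

*Step 2: a chain of amplifiers.* Choose an integer $R\ge2$ with $48/\log R\le\eta$. For $1\le a\le J$, where $J>R$ is chosen later, put

$$
\Omega_a=\Omega_0\Big(\frac32\Big)^{a/(2R)},\quad p_a=\Big\lceil(2\Omega_a/\eta)^{2/(1+\beta)}\Big\rceil,\quad\eta_a=\frac{\Omega_a}{Z_{p_a}},\quad b_a=\Big\lceil\frac{8\Omega_a}{\sqrt{p_a}}\Big\rceil.
$$

Take $\Omega_0=\Omega_0(\theta,\beta)$ so large that $p_a\le\Omega_a^2$ for all $a$. By (4.3),

$$
\eta_a\le\eta,\qquad2\eta_ap_a^\gamma\le b_a/2,\qquad b_a\sqrt{p_a}\le9\Omega_a. \tag{4.4}
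$$

The $a$th amplifier has $p_a$ idle coordinates with threshold $b_a$, and $p_a$ signal coordinates with threshold $1$. There is one more signal coordinate, the *seed*, with threshold

$$
b_0=\Big\lceil\eta^{-1}\Big(\sum_{a=1}^Rb_a^2p_a\Big)^{1/2}\Big\rceil.
$$

The staircase raises the seed first, and then the signal coordinates of amplifiers $1,2,\dots,J$ in order.

For a signal vector $h$ and an idle vector $w$, let $h_0$ be the seed entry, and let $h_a,w_a\in\mathbb R^{p_a}$ be the parts in amplifier $a$. Put $o_a=\langle\mathbf 1,w_a\rangle/\sqrt{p_a}$, with $o_a=0$ for $a>J$. Define $F$ and $W$ by

$$
(Fh-Ww)_a=\eta_ah_a-W_{p_a}w_a+b_aL_a\mathbf 1,
$$

where the *load* $L_a$ is the linear functional

$$
L_a=\frac{h_0}{b_0}\quad(a\le R),\qquad L_a=\frac{\sum_{r=1}^R(o_{a-r}-o_{a+r})/r}{\sum_{r=1}^R\Omega_{a-r}/r}\quad(a>R).
$$

We now bound $\|M_0-\mathrm{Id}\|$. The blocks $W_{p_a}-\mathrm{Id}$ contribute at most $\sin\pi\gamma$. The terms $\eta_ah_a$ contribute at most $\eta$, and so do the loads with $a\le R$.

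The remaining loads act on $(o_a)$ by a convolution followed by a diagonal matrix. The convolution has norm at most $4$, by the classical bound $|\sum_{r\le R}\sin(r\omega)/r|\le2$. By (4.4), the diagonal entries satisfy

$$
\frac{b_a\sqrt{p_a}}{\sum_{r\le R}\Omega_{a-r}/r}\le\frac{12}{\log R}.
$$

The map $w\mapsto(o_a)$ has norm one, so these loads also contribute at most $\eta$. Hence $\|M_0-\mathrm{Id}\|\le\sin\pi\gamma+3\eta=\theta-2\eta$.

*Step 3: the path.* Keep $w^*=0$ while the seed rises. While the $j$th signal coordinate of amplifier $a$ rises, let $w_a^*$ move with velocity $\eta_ad_j$, and keep the other parts fixed. During the run of amplifier $a$, its output $o_a$ then increases from $0$ to $\Omega_a$.

Before that run, $L_a$ increases from $0$ to $1$, which brings all entries of $y_a^*$ to $b_a$. During the run, $L_a=1$. By (4.1), the entries $i\ge j$ of $y_a^*$ remain equal to $b_a$ while the $j$th signal coordinate rises. Since $d_j$ is nonnegative and supported on these entries, the velocity lies in the normal cone. By (4.2)–(4.4), the other entries decrease, each by at most $b_a/2$ in total.

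After the run, $L_a$ is nonincreasing. It stays at least $-1/2$, because $\Omega_{a+r}\le\frac32\Omega_{a-r}$ for $r\le R$. Thus $y^*$ remains in $\mathcal K$, and $w^*$ is a reflected path with $\|w^*(\bar\sigma)\|\ge\Omega_J$.

Finally, $s_0=b_0^2+\sum_ap_a\le C_1\Omega_J^{2/(1+\beta)}$, with $C_1=C_1(\theta,\beta)$. Take the largest $J$ for which the right side is at most $\Lambda_0$. ∎

We now connect a reduced system with (1.1). Given an integer $G\ge1$, replace each coordinate $i$ by a group of $Gb(i)^2$ entries. Let $U$ be the isometry that sends the $i$th basis vector to the normalized indicator of its group.

For $0<\xi\le\delta$, let $x$ equal $\xi^{j+1}$ on the $j$th signal group and $0$ on the idle groups. Then $x$ has $Gs_0$ nonzero entries, with at most $s_0$ distinct values, so $\Lambda(x)\le s_0$.

For $\mu\ge1$, consider the admissible sequence with corrections

$$
g^k=\big(\mathrm{Id}+U(M_0-\mathrm{Id})U^T\big)z^k. \tag{4.5}
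$$

It is constant on groups. Write $(v^k,u^k,x)=\mu\sqrt G\,(U\tilde v^k,U\tilde u^k,U\tilde x)$. Then

$$
\tilde v^{k+1}=\tilde v^k+M_0(\tilde x-\tilde u^k),\qquad\tilde u^k(i)=\delta\,t_{b(i)}(\tilde v^k(i)),\qquad\tilde x(j)=b(j)\xi^{j+1}/\mu .
$$

Denote the signal and idle parts of $\sum_{l<k}(\tilde x-\tilde u^l)$ by $h^k$ and $-w^k$. Then $\tilde v^k=(h^k,\,Fh^k-Ww^k)$.

**Lemma 4.2.** *Fix $\delta$ and a reduced system with a reflected path $w^*$. Then $w^\infty=\lim_kw^k$ exists, and $w^\infty\to w^*(\bar\sigma)$ as $\xi\to0$, uniformly in $\mu\ge1$.*

*Proof.* By (3.5), the polygon with vertices $(h^k,w^k)$ has length at most a number $t_1$ independent of $\xi$ and $\mu$. In particular, $w^\infty$ exists. Since $\|z^k\|^2\le2\delta D_0\le3\mu\|x\|_1$, we also have $\|\tilde x-\tilde u^k\|^2\le3s_0\xi$. So the edges of the polygon and the vectors $\tilde u^k$ tend to zero uniformly as $\xi\to0$.

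Parametrize the polygon by arc length, and extend it as a constant to $[0,t_1]$. Take any sequence of parameters with $\xi\to0$ and $\mu\ge1$. By the Arzelà–Ascoli theorem, a subsequence of the polygons converges uniformly to a Lipschitz path $(h(t),w(t))$. It suffices to show that $w(t_1)=w^*(\bar\sigma)$.

Each signal coordinate follows a scalar iteration. Since $\delta\le1$, it is nondecreasing, and

$$
\min\{k\tilde x(j),\,b(j)\}\le h^k(j)\le\min\{k\tilde x(j),\ b(j)+\tilde x(j)/\delta\}.
$$

In particular, $h^k(j)<b(j)$ implies $h^k(j+1)\le\xi b(j+1)$. Hence $h(t)=h^*(\sigma(t))$ for a nondecreasing Lipschitz function $\sigma$ with $\sigma(0)=0$ and $\sigma(t_1)=\bar\sigma$.

Put $y=Fh-Ww$. Since $\tilde u^k\to0$ uniformly, $y(t)\in\mathcal K$. If $y(t)(i)<b(i)$, then $\tilde u^k(i)\le0$ at all nearby vertices of the approximating polygons. So $w(i)$ is nonincreasing near $t$. In the same way, $w(i)$ is nondecreasing near $t$ if $y(t)(i)>-b(i)$. Thus $w'\in\mathcal N(y)$ almost everywhere. Because $y$ stays in $\mathcal K$, it follows that $\langle w',y'\rangle=0$ almost everywhere.

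Let $t_0$ be the largest time up to which $w=w^*\circ\sigma$, and suppose that $t_0<t_1$. Let $d$ and $\dot y$ be the right derivatives of $w^*$ and $y^*$ at $\sigma(t_0)$, both taken as zero if $\sigma(t_0)=\bar\sigma$. Then $d\in\mathcal N(y(t_0))$ and $\langle d,\dot y\rangle=0$.

On a short interval to the right of $t_0$ we have $\mathcal N(y(t))\subset\mathcal N(y(t_0))$, and hence $\langle w',\dot y\rangle\le0$. On this interval also $W(w'-\sigma'd)=\sigma'\dot y-y'$. Since $\|W-\mathrm{Id}\|\le\theta$, almost everywhere on it

$$
(1-\theta)\|w'-\sigma'd\|^2\le\langle w'-\sigma'd,\ \sigma'\dot y-y'\rangle\le\sigma'\langle d,y'\rangle. \tag{4.6}
$$

Where $\sigma'=0$, this gives $w'=0$ and $y'=0$. Where $\sigma'>0$, it gives $\langle d,y'\rangle\ge0$. On the other hand, $\langle d,y(t)-y(t_0)\rangle\le0$ because $d\in\mathcal N(y(t_0))$. Therefore $\langle d,y'\rangle=0$ almost everywhere on the interval, and (4.6) gives $w'=\sigma'd$ there. This contradicts the choice of $t_0$. ∎

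*Proof of Theorem 2.5.* Take the system of Lemma 4.1, and let $G=\lfloor s/\Lambda_0\rfloor$. Put $\Omega=\|w^*(\bar\sigma)\|$ and $o=w^*(\bar\sigma)/\Omega$, extended by zero on the signal coordinates. By Lemma 4.2, we can fix $\xi\le\delta$ so that $\langle o,w^\infty\rangle\ge\Omega/2$ for all $\mu\ge1$. The corresponding $x$ satisfies (i).

Append $n_1=\lfloor G\eta^2\Omega^2/16\rfloor$ entries on which $x=0$, and let $\psi$ be their normalized indicator. For large $\Lambda_0$, we have $n_1\ge c_2s\Lambda_0^\beta\ge1$, with $c_2=c_2(\theta,\beta)>0$. Let the rows of $A$ be an orthonormal basis of $\psi^\perp$, and put

$$
M=A^TA+U(M_0-\mathrm{Id})U^T-\eta\,\psi\,(Uo)^T,\qquad B=MA^T.
$$

Since $M\psi=0$, we have $BA=M$. Moreover,

$$
\|B-A^T\|\le\|M-A^TA\|\le\theta-\eta,\qquad\theta_N(BA)\le\theta-\eta+N/n_1.
$$

This proves (ii) with $c_0=\eta c_2$.

On the original groups, (1.1) coincides with (4.5), so it converges to $x$ there by (3.5). On the appended entries, $v^k$ is a multiple of $\psi$, and

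$$
\lim_k\langle\psi,v^k\rangle=\eta\mu\sqrt G\,\langle o,w^\infty\rangle\ge2\mu\sqrt{n_1}.
$$

Hence $u^k\to u^\infty=x+\lambda\psi$ with $\lambda\ge\mu\delta\sqrt{n_1}$, and $Au^\infty=f$.

For $B=A^T$, the error stays supported in $S$, the correction equals the error, and $u^k\to x$ by (3.5). This proves (iii). ∎

## References

1. M. Bachmayr and M. Burger, *Iterative total variation schemes for nonlinear inverse problems*, Inverse Problems **25** (2009), 105004.
2. A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, Berlin, 2006.
3. J.-F. Cai, S. Osher, and Z. Shen, *Convergence of the linearized Bregman iteration for $\ell_1$-norm minimization*, Math. Comp. **78** (2009), 2127–2136.
4. E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, *Convergence of proximal gradient algorithm in the presence of adjoint mismatch*, Inverse Problems **37** (2021), 065009.
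5. Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, *Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector*, SIAM J. Sci. Comput. **41** (2019), A1822–A1839.
6. T. Elfving and P. C. Hansen, *Unmatched projector/backprojector pairs: perturbation and convergence analysis*, SIAM J. Sci. Comput. **40** (2018), A573–A591.
7. J. M. Harrison and M. I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab. **9** (1981), 302–308.
8. Q. Jin and W. Wang, *Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals*, Inverse Problems **29** (2013), 085011.
9. S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.
10. M.-J. Lai and W. Yin, *Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm*, SIAM J. Imaging Sci. **6** (2013), 1059–1091.
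11. K. Lee, Y. Bresler, and M. Junge, *Oblique pursuits for compressed sensing*, IEEE Trans. Inform. Theory **59** (2013), 6111–6141.
12. D. A. Lorenz and F. Schneppe, *Chambolle–Pock's primal-dual method with mismatched adjoint*, Appl. Math. Optim. **87** (2023).
13. D. A. Lorenz, F. Schöpfer, and S. Wenger, *The linearized Bregman method via split feasibility problems: analysis and generalizations*, SIAM J. Imaging Sci. **7** (2014), 1237–1262.
14. S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal. **41** (2016), 436–469.
15. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
16. J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control **13** (1968), 539–549.
17. L. Xiao, *Dual averaging methods for regularized stochastic learning and online optimization*, J. Mach. Learn. Res. **11** (2010), 2543–2596.
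18. W. Yin, *Analysis and generalizations of the linearized Bregman method*, SIAM J. Imaging Sci. **3** (2010), 856–877.
19. W. Yin, S. Osher, D. Goldfarb, and J. Darbon, *Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing*, SIAM J. Imaging Sci. **1** (2008), 143–168.
20. G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
21. G. L. Zeng and G. T. Gullberg, *Unmatched projector/backprojector pairs in an iterative reconstruction algorithm*, IEEE Trans. Med. Imaging **19** (2000), 548–555.
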